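# Edge-connectivity augmentation of graphs over intersections of T-cut families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_1,\dots,T_t$ be even vertex sets of a connected multigraph on $n$ vertices. We want to add as few edges as possible so that every cut that is a $T_i$-cut for all $i$ has at least $k$ edges. For $t=1$ and $k\ge 2$, Szigeti proved that the optimum equals the subpartition bound. We show that in general the ratio of the two is $O(t^2\log n)$. This order is attained whenever $n\ge C$ and $C\log\log n\le t\le n^{1/C}$, for an absolute constant $C$. If $n$ is unrestricted, the ratio can be $2^{\Omega(t)}$. The problem is NP-hard for $t=2$, and for every large fixed $t$ it is NP-hard to approximate within $2^{\Omega(t)}$.

*Keywords:* Parity families; Edge-connectivity augmentation; $T$-cuts; Hardness of approximation

## 1. Introduction

Szigeti [15] solved the edge-connectivity augmentation problem over the symmetric parity families of Goemans and Ramakrishnan [8], and in particular over $T$-cuts. As in the theorem of Watanabe and Nakamura [16], the optimum is determined by a subpartition of deficient sets. A natural next case is that of the cuts that are odd with respect to $t$ sets at once, considered by Geelen and Kapadia [7]. Nägele, Sudakov and Zenklusen [12] proved that a minimum such cut can be found in polynomial time for fixed $t$.

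Our aim is to determine how much of Szigeti's theorem survives for these cuts. The main result (Theorem 3) gives multigraphs on at most $n$ vertices in which the subpartition condition asks for a single new edge, while $\Omega(t^2\log n)$ edges are needed. Here $n$ is large and $C\log\log n\le t\le n^{1/C}$. This is best possible up to a constant factor (Theorem 2). Without a bound on $n$, the number of edges needed can be exponential in $t$. No other efficiently computable bound avoids an exponential loss unless P = NP: for every large fixed $t$, it is NP-hard to approximate the optimum within $2^{\Omega(t)}$ (Theorem 5).

We know of no earlier work on augmentation for $t\ge2$. The usual generalization of [15], covering a symmetric skew-supermodular function, is NP-hard, but it has constant-factor approximations under standard oracle assumptions; see Nutov [13]. The closest combinatorial results concern $d$-intervals and labelled tournaments, for which Alon [1] gave a short proof of a quadratic piercing bound, and Sgall [14] and Matoušek [11] gave nearly quadratic lower bounds. Our use of tournaments is inspired by this work. The main new ingredient is a way of turning set systems into minimum cuts with few parity constraints and few vertices.

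Sections 2 and 3 contain the notation and a lemma from [12]. The upper bound is proved in Section 4. Section 5 develops the tools for prescribing minimum cuts, and Section 6 applies them to the lower bound. Section 7 contains the hardness results. There we also show that, for cuts selected by labels from a fixed finite abelian group, every case not covered by [15] is NP-hard.

## 2. Definitions

Graphs are undirected and may have parallel edges. Logarithms are to base 2, $[N]=\{1,\dots,N\}$, and $\chi_A$ is the characteristic function of $A$. For $G=(V,E)$ and $X\subseteq V$, the number of edges leaving $X$ is $d_G(X)$, $d_E(X)$ or simply $d(X)$. For all $X,Y\subseteq V$ we have

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$

$$d(X)+d(Y)\ge d(X-Y)+d(Y-X).\tag{2}$$

A set $X$ is *$T$-odd* if $|X\cap T|$ is odd. A **$t$-graft** is a connected graph $G=(V,E)$ with sets $T_1,\dots,T_t\subseteq V$ of even size. Let $\mathcal F$ be the family of sets that are $T_i$-odd for every $i$. It is closed under complementation, and we assume that it is nonempty. Repeating a set $T_i$ does not change $\mathcal F$. Put $\lambda:=\min\{d(X):X\in\mathcal F\}$.

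For an integer $k$, let $\mathbf{opt}$ be the least number of new edges after whose addition $d(X)\ge k$ for all $X\in\mathcal F$. The **subpartition bound** is

$$\gamma:=\max\Big\lceil \tfrac12\sum_{X\in\mathcal X}(k-d(X))\Big\rceil,$$

where $\mathcal X$ ranges over the possibly empty families of pairwise disjoint members of $\mathcal F$. Clearly $\gamma\le\mathrm{opt}$. We use the same notation for any family $\mathcal F$ closed under complementation. Such a family is a **symmetric parity family** if $\emptyset\notin\mathcal F$ and the union of two disjoint non-members is a non-member. The $T$-odd sets form an example.

A set $X\in\mathcal F$ is **extreme** if $d(Z)>d(X)$ for every $Z\in\mathcal F$ with $Z\subsetneq X$. A **core** of $X$ is a nonempty set $K\subseteq X$ with $|K|\le t$ such that $d(Z)>d(X)$ whenever $K\subseteq Z\subsetneq X$.

## 3. Preliminaries

The following lemma is essentially due to Nägele, Sudakov and Zenklusen [12]. We include their argument, specialized to our setting.

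**Lemma 1.** *Every extreme set $X$ of a $t$-graft has a core.*

**Proof.** Let $\mathcal Z$ consist of the maximal sets among the proper subsets $Z$ of $X$ with $d(Z)\le d(X)$. If $Z\in\mathcal Z$ and $W\subseteq X$, then $d(W\cup Z)\ge d(Z)$, so $d(W\cap Z)\le d(W)$ by (1). Hence every intersection of one or more members of $\mathcal Z$ has degree at most $d(X)$. As $X$ is extreme, no such intersection belongs to $\mathcal F$.

The number of tuples of $T_1\times\dots\times T_t$ with all entries in a set $W$ is odd exactly when $W\in\mathcal F$. By inclusion–exclusion, an even number of tuples lie inside some member of $\mathcal Z$, while an odd number lie inside $X$. So some tuple lies inside $X$ and inside no member of $\mathcal Z$. Its entries form a core. □

Cores behave like the endpoints of intervals.

**Claim 1.** *Let $X,Y$ be extreme sets with cores $K,K'$. If $K\cap Y=K'\cap X=\emptyset$, then $X\cap Y=\emptyset$.*

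**Proof.** Otherwise $K\subseteq X-Y\subsetneq X$ and $K'\subseteq Y-X\subsetneq Y$, which contradicts (2). □

## 4. Min–max theorems

Our starting point is the following exact result.

**Theorem 1** (Szigeti [15]). *If $G$ is connected, $\mathcal F$ is a symmetric parity family and $k\ge2$, then $\mathrm{opt}=\gamma$.*

We prove an approximate version for $t$-grafts. Put $p(X):=k-d(X)$. For $m:V\to\mathbb Z_+$, call a set *$m$-bad* if it is a core of an extreme set $X$ with $m(X)<p(X)$.

**Lemma 2.** *Let $K_0,\dots,K_R\subseteq V$ and $m_i:=\sum_{j\ne i}\chi_{K_j}$. Then $K_i$ is $m_i$-bad for at most $4\gamma$ indices $i$.*

**Proof.** Let $I$ be the set of these indices, and let $X_i$ be a witnessing extreme set for $i\in I$. For distinct $i,j\in I$, draw an arc from $i$ to $j$ if $K_j$ meets $X_i$. The out-degree of $i$ is at most $m_i(X_i)\le p(X_i)-1$.

Repeatedly choose a vertex $i$ whose in-degree in the remaining digraph is at most its out-degree, and delete it with its neighbours. This step deletes fewer than $2p(X_i)$ vertices. The chosen vertices are pairwise non-adjacent, so their sets are disjoint by Claim 1. Their values $p(X_i)$ therefore sum to at most $2\gamma$, and $|I|\le4\gamma$. □

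We combine this with random sampling in the manner of Clarkson [3].

**Theorem 2.** *For every $t$-graft on $n$ vertices and every $k$, we have $\mathrm{opt}=O(t^2\log n)\cdot\gamma$.*

**Proof.** Start with $m=0$. While the family $\mathcal K$ of $m$-bad sets is nonempty, draw $K_0,\dots,K_{8\gamma}$ from $\mathcal K$ independently and uniformly. By Lemma 2 and symmetry, $K_0$ is $m_0$-bad with probability less than $1/2$. So we can fix $K_1,\dots,K_{8\gamma}$ such that fewer than half of the members of $\mathcal K$ are $m_0$-bad. Replace $m$ by $m+m_0$. Then $|\mathcal K|$ drops below half of its value, and $m(V)$ grows by at most $8t\gamma$.

Initially $|\mathcal K|\le n^t$, so we stop with $m(V)\le 8t\gamma\lceil t\log n\rceil$. Every $X\in\mathcal F$ contains an extreme set of degree at most $d(X)$. Hence $m(X)\ge p(X)$ for all $X\in\mathcal F$.

By the existence of bounded-degree expanders (see [9]), for every $N$ there is a graph on $N$ vertices with $O(N)$ edges in which $d(S)\ge\min\{|S|,N-|S|\}$ for all $S$. Take $N=m(V)$, identify $m(v)$ of the vertices with $v$ for each $v\in V$, and delete the loops. Each $X\in\mathcal F$ is left by at least $\min\{m(X),m(V-X)\}\ge p(X)$ of the resulting edges. □

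## 5. Prescribing minimum cuts

Let $H$ be a finite set partitioned into $\beta$ nonempty *cells*. Consider a $t$-graft with a root $r$ and a bijection $h\mapsto X_h$ from $H$ onto
$$\{X\in\mathcal F: r\notin X,\ d(X)=\lambda\}.$$
The **pattern** of a vertex $v$ is $\{h:v\in X_h\}$, so $r$ has the empty pattern. A subset of $H$ is **present** if it is the pattern of a vertex. If all cells are present, we speak of a **$t$-model** of $H$.

A set $A\subseteq H$ is **known** if $A\cap C$ and $C-A$ are present for every cell $C$. It is **available** if it is both present and known. Note that $H$ is known, the complement of a known set is known, and a known subset of a cell is available.

All our extensions of models use the next lemma. They do not change the patterns of the old vertices.

**Lemma 3.** *Let a model on $G=(V,E)$ be given. Let $E'$ be a set of new edges on $V'\supseteq V$ such that $(V',E\cup E')$ is connected. Optionally, let an even set $T_{t+1}\subseteq V'$ be given. Suppose that:*

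*(i) for each $h$, among the sets $X\subseteq V'$ with $X\cap V=X_h$ (required to be $T_{t+1}$-odd if $T_{t+1}$ is given), there is a unique minimizer $X'_h$ of $d_{E'}$;*

*(ii) the cost $w(h):=d_{E'}(X'_h)$ is an integer combination of characteristic functions of known sets.*

*Then there is a model on $V'$, with the given sets $T_i$, whose minimum sets are the $X'_h$.*

**Proof.** For known $A$ we have $\chi_A=\sum_C\chi_{A\cap C}$ and $-\chi_A=\sum_C\chi_{C-A}-1$. So $-w$ is a constant plus a nonnegative integer combination of characteristic functions of patterns. Adding an edge $rv$ with $v\in V-r$ to $E'$ adds the characteristic function of the pattern of $v$ to $w$, and it preserves (i). We may therefore assume that $w$ is a constant $w_0$.

Take $E'$ together with $w_0+1$ copies of each edge of $E$. Each $X'_h$ has degree $(w_0+1)\lambda+w_0$. Let $X$ be any other member of the new family that avoids $r$. Then $X\cap V\in\mathcal F$. If $X\cap V$ is some $X_h$, the degree of $X$ is larger by (i). Otherwise it is at least $(w_0+1)(\lambda+1)$, which is also larger. □

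For present sets $A_1,A_2,A_3$, the *gate* $(A_1,A_2,A_3)$ is a new vertex joined by three edges to vertices with these patterns. It satisfies (i), and its pattern consists of the elements lying in at least two of the three sets. Its cost is the characteristic function of
$$(A_1\cup A_2\cup A_3)-(A_1\cap A_2\cap A_3).$$
Several gates may be added at once, in which case their costs add up.

We first show that arbitrary computations can be carried out inside the cells.

**Lemma 4.** *(a) The union of two disjoint present subsets of a cell can be made present with one new vertex.*

*(b) A set obtained from known sets by a Boolean circuit of size $g$ can be made known with $O(g\beta)$ new vertices.*

*In both cases $t$ is unchanged and every new pattern lies in a cell.*

**Proof.** (a) For disjoint $A,B\subseteq C$, use the gate $(A,B,C)$. Its cost is $\chi_C$.

(b) It suffices to treat the intersection of two known sets $A,B$. For every cell $C$, add the four gates $(A',B',\emptyset)$ with $A'\in\{A\cap C,C-A\}$ and $B'\in\{B\cap C,C-B\}$, all at once. Each $h\in C$ lies in exactly three of the four sets $A'\cup B'$, so the total cost is $3\chi_H$. The four new patterns partition $C$, and one of them is $A\cap B\cap C$. The union of the other three is made present by (a). □

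Next we form unions across cells. The recursion in (b) is the classical way of generating monotone self-dual functions from the ternary majority.

**Lemma 5.** *(a) If two disjoint available sets lie in a common available set, their union can be made available with $O(\beta)$ new vertices.*

*(b) If $A_1,\dots,A_l$ are pairwise disjoint known sets and $A_i\cup A_j$ is present for all $i,j$, then their union can be made available with $O(l^3\beta)$ new vertices.*

*In both cases $t$ is unchanged and every new pattern lies in a cell or in the union.*

**Proof.** (a) For disjoint $A,B\subseteq Z$, use the gate $(A,B,Z)$, whose cost is $\chi_Z$. Then apply Lemma 4.

(b) For $l\le2$, Lemma 4 suffices. Otherwise divide the sets into three groups as evenly as possible. Let $U_1,U_2,U_3$ be the unions of the groups and $U$ the whole union. Recursively make $U_1\cup U_2$, $U_1\cup U_3$ and $U_2\cup U_3$ available. Make $U$, which is the union of two of these, known by Lemma 4. The gate on the three sets has pattern $U$ and cost $\chi_U$.

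Each recursive call has at most $\lceil 2l/3\rceil$ sets. So the depth is at most $\log_{3/2}l+O(1)$, and there are $O(l^3)$ calls. □

Gates never make two disjoint sets $X_h$ intersect. For this we spend a parity constraint, and one constraint can serve many vertices.

**Lemma 6.** *In a $t$-model, let $A_1,\dots,A_l$ be available and $B_1,\dots,B_l$ known. Suppose that the sets $B_i$ are pairwise disjoint and that $A_i\cap B_j=\emptyset$ for all $i,j$. Then the model extends to a $(t+1)$-model with $l$ new vertices, whose patterns are the sets $A_i\cup B_i$.*

**Proof.** Choose vertices $a_i$, $b_{i,C}$ and $u_C$ with patterns $A_i$, $B_i\cap C$ and $C$. Add a vertex $z_i$, with $\beta+1$ edges to $a_i$ and one edge to $b_{i,C}$ for each cell $C$. Let $T_{t+1}$ consist of the vertices other than $r$ that occur an odd number of times in the list of all $z_i,a_i,b_{i,C},u_C$. Add $r$ to it if its size is odd.

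Let $X\cap V=X_h$. Call $i$ *flipped* if $X$ contains exactly one of $z_i,a_i$. With $B=\bigcup B_i$, the set $X$ is $T_{t+1}$-odd if and only if the number of flipped indices is congruent to $\chi_B(h)$ modulo 2. The edges at $z_i$ contribute to the cut as follows.

| | not flipped | flipped | difference |
|---|---|---|---|
| $h\in A_i$ | $\beta$ | $\beta+1$ | $1$ |
| $h\in B_i$ | $1$ | $2\beta$ | $2\beta-1$ |
| otherwise | $0$ | $2\beta+1$ | $2\beta+1$ |

If $h\notin B$, the unique optimum flips nothing. If $h\in B_i$, then $h$ lies in no $A_j$ and in no other $B_j$, so the unique optimum flips only $i$. Thus $z_i$ has pattern $A_i\cup B_i$. The cost is $\sum_i(\beta\chi_{A_i}+2\beta\chi_{B_i})$, and Lemma 3 applies. □

## 6. Lower bound

We first construct a set system, and then a model for it. Let $s\ge2$ and $q\ge1$ be powers of two, and put $L:=s^2q$.

**The relation.** By a theorem of Erdős [4], there is a tournament on $2^{O(q)}$ vertices in which every set of at most $q$ vertices is beaten by a single vertex. Replace each vertex by $L$ copies. We obtain a set $\Omega$ of size $L\,2^{O(q)}$ with an asymmetric relation "beats". For every set of at most $q$ elements, there are at least $L$ elements that beat all of it.

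**The tree.** Take a rooted tree whose root has $s$ children, each of them the top of a complete binary tree with $sq$ leaves. There are $L$ leaves in all. For the depths $1\le j\le1+\log(sq)$, put
$$s_1:=s,\qquad s_j:=2\quad(j\ge2),\qquad m_j:=s_j+\lfloor 4s/2^j\rfloor .$$
A node of depth $j$ has $s_j-1$ siblings and $2sq/2^j$ leaves in its subtree. Also $\sum_j m_j=O(s+\log q)$.

**The colours.** Each depth $j$ has its own palette $\mathbb F_2^{1+\log s_j}\times[\lceil2m_j/s_j\rceil]$, of size at most $6m_j$. Assign a nonzero linear form on $\mathbb F_2^{1+\log s_j}$ to each node $\alpha$ of depth $j$, so that siblings get distinct forms. Let $\Lambda(\alpha)$ be the set of colours on whose first component this form equals 1. For siblings $\alpha,\alpha'$, the set $\Lambda(\alpha')-\Lambda(\alpha)$ is a quarter of the palette, so
$$|\Lambda(\alpha')-\Lambda(\alpha)|\ge m_j.\tag{3}$$

**The members.** A *member* consists of the following data.

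- A leaf $b$. We say that the member is *below* each node on the path from the root to $b$, including $b$.
- For each non-root node $\alpha$ on this path and each sibling $\alpha'$ of $\alpha$, an *$(\alpha,\alpha')$-sequence* $W_1,\dots,W_f$ of nonempty subsets of $\Omega$, with $f\ge1$ and $|W_f|=1$.
- For each *entry* $(g,x)$ of this sequence, where $x\in W_g$, a colour from $\Lambda(\alpha')-\Lambda(\alpha)$.

We require that, for $\alpha$ of depth $j$, the sequences at $\alpha$ have at most $m_j$ entries altogether, and that these entries have distinct colours. Let $M$ be the set of members.

**The points.** For each leaf $b$ there is a *point* $b$ with *home* $b$. We put $A_b:=\emptyset$ and let $B_b$ be the set of members below $b$.

The other points are the tuples $z=(\alpha,\alpha',g,x,c)$, where $\alpha,\alpha'$ are siblings of some depth $j$, $g\in[m_j]$, $x\in\Omega$ and $c\in\Lambda(\alpha)-\Lambda(\alpha')$. Such a point has home $\alpha$ and determines two sets:

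- $A_z$ consists of the members below $\alpha$ whose $(\alpha,\alpha')$-sequence has a term $W_g$ in which no element beats $x$;
- $B_z$ consists of the members below $\alpha'$ whose $(\alpha',\alpha)$-sequence has the entry $(g,x)$ with colour $c$.

For every point, put $Z_z:=A_z\cup B_z$. We arrange the points in *layers*. The leaf points form the first layer. Then comes one layer for each colour, in order of decreasing depth. There are $O(s+\log q)$ layers.

**Lemma 7.** *(a) Within a layer, the sets $B_z$ are pairwise disjoint and are disjoint from all the sets $A_{z'}$.*

*(b) Any two members lie in a common set $Z_z$.*

*(c) Any two members of $A_z$ lie in a common set $Z_{z'}$ with $z'$ in an earlier layer than $z$.*

*In (b) and (c) the two members may coincide.*

**Proof.** (a) This is clear for the first layer. Let $c$ be a colour of depth $j$, and consider a member below the node $\alpha$ of depth $j$. It has at most one entry of colour $c$, so it lies in at most one set $B_z$ of this layer. If it lies in one, then $c\notin\Lambda(\alpha)$. If it lies in some $A_{z'}$ of the layer, then $c\in\Lambda(\alpha)$.

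(b) Members with the same leaf $b$ lie in $Z_b$. Otherwise they are below siblings $\alpha$ and $\alpha'$. Let $W_1,\dots,W_f$ and $W'_1,\dots,W'_{f'}$ be their sequences for $(\alpha,\alpha')$ and $(\alpha',\alpha)$, where we may assume $f\ge f'$. Let $W'_{f'}=\{y\}$, with colour $c$.

If no element of $W_{f'}$ beats $y$, both members lie in $Z_{(\alpha,\alpha',f',y,c)}$. If some $x\in W_{f'}$, of colour $c'$, beats $y$, then $y$ does not beat $x$. In that case both lie in $Z_{(\alpha',\alpha,f',x,c')}$.

(c) Both members are below the home of $z$. So the point found in (b) is a leaf point or has a deeper home. □

Although every pair of members is covered, the whole of $M$ is hard to cover.

**Lemma 8.** *Fewer than $L$ of the sets $Z_z$ cannot cover $M$.*

**Proof.** Let $Q$ be a set of fewer than $L$ points. Walk from the root to a leaf $b$, always choosing a subtree that is home to fewer points of $Q$ than it has leaves. In particular, the point $b$ is not in $Q$.

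Let $\alpha$ be the node of depth $j\ge1$ on this path, and let $\alpha'$ be a sibling. Put
$$Q_g:=\{x:(\alpha,\alpha',g,x,c)\in Q\text{ for some }c\}\qquad(g\ge1),$$
and let $f$ be the least index with $|Q_f|\le q$. For $g\le f$, divide $Q_g$ into $\max\{1,\lceil|Q_g|/q\rceil\}$ parts of size at most $q$. For each part, choose an element of $\Omega$ that beats all of it and is not the fourth coordinate of a point of $Q$. This is possible because $|Q|<L$. The chosen elements form $W_g$.

We have $|W_f|=1$, and $|W_g|\le2|Q_g|/q$ for $g<f$. Summing over the siblings, the number of entries at $\alpha$ is at most
$$s_j+\frac2q\cdot\frac{2sq}{2^j},$$
and hence at most $m_j$. By (3), the entries can be given distinct colours greedily.

We have constructed a member. It lies in no $B_z$ with $z\in Q$, by the choice of $b$ and of the elements. It lies in no $A_z$ with $z\in Q$, since for $g\le f$ each element of $Q_g$ is beaten by an element of $W_g$. □

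The set $M$ is too large to give each member its own vertex, but a much smaller graph is enough.

**Lemma 9.** *There is a $t$-graft with $t=O(s+\log q)$ and $(s2^q)^{O(1)}$ vertices for which $k=\lambda+1$ gives $\gamma=1$ and $\mathrm{opt}\ge s^2q/2$.*

**Proof.** Let $N$ be the least power of two with $N\ge|\Omega|$. Then $L\le N\le(s2^q)^{O(1)}$, and there are $N^{O(1)}$ points. A member has $O(s+\log q)$ entries, each of which can be described, with its position and colour, by $O(\log N)$ bits. So members can be encoded by the elements of
$$H:=\{\text{leaves}\}\times[N]^\sigma,\qquad \sigma=O(s+\log q).$$
An invalid code stands for a fixed member with the same leaf, say one whose sequences all have length one. We identify each subset of $M$ with the set of its codes. The cells are the $L$ sets $Z_b$.

*The initial model.* Take vertices $r$, $u_b$ and $v_{b,i,a}$, for leaves $b$, $i\in[\sigma]$ and $a\in[N]$. Join $u_b$ to $r$ by one edge. Join $v_{b,i,a}$ to $u_b$ by one edge and to $r$ by two edges. For $i\in[\sigma]$, let $T_i$ consist of all $v_{b,i,a}$, and let $T_{\sigma+1}$ consist of all $u_b$. Add $r$ to any of these sets that has odd size.

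For a set $X$ avoiding $r$, the degree $d(X)$ is the following sum. Each $u_b\in X$ contributes $1+\sigma N$. Each $v_{b,i,a}\in X$ contributes 1 if $u_b\in X$, and 3 otherwise. So the minimum sets are exactly the sets $\{u_b,v_{b,1,a_1},\dots,v_{b,\sigma,a_\sigma}\}$, and we have a $(\sigma+1)$-model of $H$.

By Lemma 4(a), the set of codes with a given binary digit equal to 1 can be made known. Every subset of $H$ used below is defined by a condition that can be tested in time $N^{O(1)}$, given the table of the relation. It therefore has a circuit of size $N^{O(1)}$. By Lemma 4(b), we may assume that all these sets are known, at a price of $N^{O(1)}$ vertices each.

*The layers.* We make the sets $Z_z$ available, layer by layer. Those of the first layer are the cells. Suppose that the layers before that of $z$ have been treated. We show how to make $A:=A_z$ available.

By Lemma 5(b), it suffices to make $A\cap(C\cup C')$ available for any two distinct cells $C,C'$ meeting $A$. Their members are below siblings $\alpha,\alpha'$, respectively, and all points with home $\alpha$ or $\alpha'$ belong to earlier layers. The *type* of an element of $C$ is the last entry of its $(\alpha,\alpha')$-sequence, together with its colour. Define types in $C'$ symmetrically, and partition $A\cap C$ and $A\cap C'$ by type.

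By Lemma 5(b) again, it suffices to treat the union of two classes. Two classes in the same cell have a known, hence available, union. So let $U\subseteq C$ and $U'\subseteq C'$ be classes. Let $U'$ have last entry $(f',y)$ with colour $c$. By symmetry, assume that the sequences in $U$ have length at least $f'$.

Partition $U$ once more. One part consists of the codes for which no element of $W_{f'}$ beats $y$. The other codes are classified by the first $x\in W_{f'}$ that beats $y$, in a fixed order of $\Omega$, and by its colour. By the proof of Lemma 7(b), each part lies together with $U'$ in a single set $Z_{z'}$ of an earlier layer. Lemma 5(a) makes the union of each part with $U'$ available. Two parts lie in the same cell, so their union is also available. Now Lemma 5(b) gives $U\cup U'$.

This makes $A_z$ available with $N^{O(1)}$ new vertices, each with a pattern inside a cell or inside $A_z$. Once this is done for all points of the layer, Lemmas 7(a) and 6 make their sets $Z_z$ available with one more parity constraint.

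*The bounds.* The final model has $t=O(s+\log q)$ and $N^{O(1)}$ vertices. Every set $Z_z$ is a pattern, and every pattern lies in some $Z_z$.

Let $k=\lambda+1$. The members of $\mathcal F$ of degree less than $k$ are the sets $X_h$ and their complements. The sets $X_h$ pairwise intersect by Lemma 7(b), and their complements all contain $r$. So $\gamma=1$.

On the other hand, the ends of the edges of any augmentation meet every $X_h$. Their patterns therefore cover $H$. By Lemma 8 there are at least $L$ ends, so $\mathrm{opt}\ge L/2$. □

We can now prove the main result. Note that $n$ counts vertices only; the graphs have many parallel edges.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold, with $k=\lambda+1$.*

*(a) If $n\ge C$ and $C\log\log n\le t\le n^{1/C}$, then some $t$-graft on at most $n$ vertices has $\gamma=1$ and $\mathrm{opt}\ge(t^2\log n)/C$.*

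*(b) If $t\ge C$, then some $t$-graft has $\gamma=1$ and $\mathrm{opt}\ge2^{t/C}$.*

**Proof.** Let $\kappa\ge1$ be a constant such that Lemma 9 uses at most $\kappa(s+\log q)$ parity constraints and at most $(s2^q)^\kappa$ vertices. Take $C$ large in terms of $\kappa$.

For (a), let $s$ and $q$ be the largest powers of two with $s\le t/(2\kappa)$ and $q\le(\log n)/(2\kappa)$. The hypotheses give $s\ge2$, $q\ge1$, $\kappa(s+\log q)\le t$ and $(s2^q)^\kappa\le n$. Moreover $s^2q\ge(t^2\log n)/(4\kappa)^3$.

For (b), take $s=2$ and $q=2^{\lfloor t/\kappa\rfloor-2}$. In both cases, repeat a set $T_i$ to obtain exactly $t$ sets. □

We do not know whether $\mathrm{opt}/\gamma$ is bounded for each fixed $t\ge2$. By (b), such a bound would have to grow at least exponentially with $t$.

## 7. Complexity

We start from the hardness of label cover. An instance is a bipartite graph with classes $V_1,V_2$ and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labelling gives each vertex of $V_i$ a label from $\Sigma_i$. It *satisfies* the edge $e=uv$, where $u\in V_1$, if $\pi_e$ maps the label of $u$ to the label of $v$.

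**Theorem 4** (the PCP theorem [2] and Raz's parallel repetition theorem; see Feige [5]). *For every $\varepsilon>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ and an integer $\Delta$ such that, on $\Delta$-regular instances, it is NP-hard to distinguish whether all edges can be satisfied or at most an $\varepsilon$ fraction can.*

The usual form has constant degrees $\Delta_1,\Delta_2$ on the two sides. Replacing each vertex of $V_i$ by $\Delta_i$ copies makes the graph regular and preserves the optimal fraction.

The next proof follows the set cover reduction of Lund and Yannakakis [10]. A copy of the system of Section 6 at each vertex allows us to realize the reduction by minimum cuts.

**Theorem 5.** *There is an absolute constant $C$ such that, for every fixed $t\ge C$, it is NP-hard to approximate $\mathrm{opt}$ in $t$-grafts within a factor $2^{t/C}$. This holds even if $k=\lambda+1$ and parallel edges are listed one by one.*

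**Proof.** Take the system of Section 6 with $s=2$ and a constant $q\ge2$. It has $t_0=O(\log q)$ layers, and $L=4q$. Take a label cover instance for $\varepsilon=1/(3L^2)$, and put $m:=|V_1|=|V_2|$.

Let $H$ be the set of triples $(e,S,\mu)$, where $e$ is an edge, $S\subseteq\Sigma_2$ and $\mu\in M$. The cells are the singletons. The star with centre $r$ and leaf set $H$ is a 1-model, with $T_1=H$ or $H+r$. In this model every subset of $H$ is known.

For $v\in V_1\cup V_2$ and a point $z$, let $A_{v,z}$ consist of the triples with $v\in e$ and $\mu\in A_z$. Define $B_{v,z}$ and $Z_{v,z}$ in the same way. Also put
$$Y_{u,i}:=\{(e,S,\mu):u\in e,\ \pi_e(i)\in S\}\qquad(u\in V_1,\ i\in\Sigma_1),$$
$$Y_{v,j}:=\{(e,S,\mu):v\in e,\ j\notin S\}\qquad(v\in V_2,\ j\in\Sigma_2).$$

Treat the layers in order. By Lemma 7(c), any two elements of $A_{v,z}$ lie in a set $Z_{v,z'}$ that is already present. So Lemma 5, applied to singletons, makes $A_{v,z}$ present. Triples at distinct vertices of the same side are distinct. Hence, by Lemma 7(a), one application of Lemma 6 for each side makes all sets $Z_{v,z}$ of the layer present. At the end, Lemmas 7(b) and 5 make all sets $Y_{v,i}$ present.

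We obtain a $(2t_0+1)$-model in which every pattern lies in some $Z_{v,z}$ or $Y_{v,i}$. Put $k=\lambda+1$.

The construction takes polynomial time. Since every set is known, Lemma 4 is never needed. The sets built at each $v$ have bounded number and size, and gates for different $v$ can be added simultaneously. So Lemma 3 is applied a bounded number of times. Each time, the cost $w$ is polynomially bounded, and it is made constant by adding $\max w-w(h)$ edges from $r$ to each leaf $h$. Thus the number of edges stays polynomial. The proof of Lemma 3 also gives the value of $\lambda$.

If a labelling satisfies all edges, then the $2m$ sets $Y_{v,i}$ given by its labels cover $H$. Joining $r$ to vertices with these patterns shows that $\mathrm{opt}\le2m$.

Suppose conversely that $\mathrm{opt}\le Lm/4$. The ends of the new edges give a cover of $H$ by at most $Lm/2$ sets of the forms $Z_{v,z}$ and $Y_{v,i}$. Let $n_v$ be the number of them with first index $v$, and let $I_v$ be the set of labels $i$ for which $Y_{v,i}$ is used. By regularity, the average of $n_u+n_v$ over the edges $uv$ is at most $L/2$. So at least half of the edges have $n_u+n_v<L$.

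Let $e=uv$ be such an edge, with $u\in V_1$. By Lemma 8, some member $\mu$ lies in no $Z_z$ for which $Z_{u,z}$ or $Z_{v,z}$ is used. The triple $(e,I_v,\mu)$ must then be covered by some $Y_{u,i}$. Hence $\pi_e(i)\in I_v$ for some $i\in I_u$.

Choose labels independently and uniformly from the nonempty sets $I_v$, and arbitrarily elsewhere. The expected fraction of satisfied edges is at least $1/(2L^2)>\varepsilon$.

It is therefore NP-hard to distinguish $\mathrm{opt}\le2m$ from $\mathrm{opt}>Lm/4$, a gap of $q/2$. For large $t$ we can choose $q=2^{\Omega(t)}$ with $2t_0+1\le t$. □

Finally we locate the point at which the exact problem becomes hard. Fix a finite abelian group $\Gamma$ and a set $S\subseteq\Gamma-\{0\}$ with $S=-S$. An instance of the *$(\Gamma,S)$-problem* consists of a connected graph, an integer $k\ge2$ and a labelling $\ell:V\to\Gamma$ with sum zero. The task is to compute $\mathrm{opt}$ for
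$$\mathcal F=\Big\{X\subseteq V:\sum_{v\in X}\ell(v)\in S\Big\}.$$
If $\Gamma-S$ is a subgroup, then $\mathcal F$ is a symmetric parity family, and the problem is solved by [15].

**Theorem 6.** *If $\Gamma-S$ is not a subgroup, then the $(\Gamma,S)$-problem is NP-hard, even for $k=7$. In particular, computing $\mathrm{opt}$ in $t$-grafts is NP-hard for every fixed $t\ge2$.*

**Proof.** The set $\Gamma-S$ contains 0 and is closed under negation. So there are $g,g'\notin S$ with $g+g'\in S$. We reduce from vertex cover in cubic graphs [6]. Let $D$ consist of two disjoint copies of a cubic graph $D_0$.

The graph $G$ has a root $r$, a vertex $a_v$ for each vertex $v$ of $D$, a vertex $x_e$ for each edge $e$ of $D$, and a vertex $b_{v,e}$ for each incident pair. It has single edges $ra_v$ and $a_vb_{v,e}$, three parallel edges $b_{v,e}x_e$ and four parallel edges $x_er$. Put
$$\ell(a_v)=g,\qquad \ell(b_{v,e})=g',\qquad \ell(x_e)=g-g',$$
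and choose $\ell(r)$ so that the sum is zero.

We list the nonempty sets $X$ with $r\notin X$ and $d(X)\le6$. Let $c_v$ be the number of edges leaving $X$ that are incident with $a_v$ or with some $b_{v,e}$. Then
$$d(X)=4|\{e:x_e\in X\}|+\sum_v c_v,$$
so $X$ contains at most one vertex $x_e$. Let $j_v$ be the number of vertices $b_{v,e}$ in $X$.

- Suppose that $X$ contains no $x_e$ with $v\in e$. Then $c_v=4j_v$ if $a_v\notin X$, and $c_v=4+2j_v$ if $a_v\in X$.
- Suppose that $x_e\in X$ and $v\in e$. If $b_{v,e}\notin X$ or $a_v\in X$, then $c_v\ge3$. Otherwise $c_v=1+4(j_v-1)$.

It follows that $X$ is $\{a_v\}$, $\{b_{v,e}\}$, or one of the sets
$$\{a_v,b_{v,e}\},\qquad\{x_e,b_{u,e},b_{v,e}\}\quad(e=uv).\tag{4}$$
The singletons are not in $\mathcal F$. The sets (4) have label $g+g'$ and degree 6. So, for $k=7$, the task is to add an edge leaving each set in (4).

Let $\tau$ be the least number of vertices meeting all sets (4) of one copy of $D_0$. We claim that $\tau$ is $|E(D_0)|$ plus the vertex cover number of $D_0$. In a transversal we may replace $x_e$ by $b_{v,e}$. If both $b_{u,e}$ and $b_{v,e}$ are used, we may replace the former by $a_u$. Then each edge contributes exactly one vertex $b_{v,e}$, and the chosen vertices $a_v$ form a vertex cover. Conversely, any vertex cover extends to a transversal with one vertex $b_{v,e}$ for each edge.

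The ends of an augmentation meet the sets (4) of both copies, so $\mathrm{opt}\ge\tau$. Joining each vertex of a minimum transversal to its twin in the other copy gives equality. For the last statement, take $\Gamma=\mathbb Z_2^2$ and $S=\{(1,1)\}$. □

**Example.** The formula of Theorem 1 also fails whenever $\Gamma-S$ is not a subgroup, and so already for $t=2$. Take $D_0=K_4$ above. Then $\mathrm{opt}=6+3=9$. Each set in (4) contains two of the 32 vertices $a_v,b_{v,e}$, so at most 16 of these sets are pairwise disjoint. A subpartition containing the complement of one of them has at most two deficient sets. Hence $\gamma\le8$.

## References

[1] N. Alon, Piercing $d$-intervals, Discrete Comput. Geom. 19 (1998) 333–334.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[3] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

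[4] P. Erdős, On a problem in graph theory, Math. Gaz. 47 (1963) 220–223.

[5] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634–652.

[6] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[7] J. Geelen, R. Kapadia, Computing girth and cogirth in perturbed graphic matroids, Combinatorica 38 (2018) 167–191.

[8] M.X. Goemans, V.S. Ramakrishnan, Minimizing submodular functions over families of sets, Combinatorica 15 (1995) 499–513.

[9] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.

[10] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

[11] J. Matoušek, Lower bounds on the transversal numbers of $d$-intervals, Discrete Comput. Geom. 26 (2001) 283–287.

[12] M. Nägele, B. Sudakov, R. Zenklusen, Submodular minimization under congruency constraints, Combinatorica 39 (2019) 1351–1386.

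[13] Z. Nutov, Approximation algorithms for connectivity augmentation problems, arXiv:2009.13257, 2020.

[14] J. Sgall, Solution of a covering problem related to labelled tournaments, J. Graph Theory 23 (1996) 111–118.

[15] Z. Szigeti, Edge-connectivity augmentation of graphs over symmetric parity families, Discrete Math. 308 (2008) 6527–6532.

[16] T. Watanabe, A. Nakamura, Edge-connectivity augmentation problems, J. Comput. System Sci. 35 (1987) 96–144.
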